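# A Square Root Law for Suboptimal Distributed Linear Quadratic Control of Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear quadratic consensus for identical stabilizable continuous-time agents on a connected undirected graph whose nonzero Laplacian eigenvalues lie in a known interval $[a,b]$. Let $\kappa=b/a$. Jiao, Trentelman and Camlibel obtained a static gain with guaranteed cost from one Riccati inequality of the size of an agent. We first sharpen their theorem, and show that a suitably tuned gain meets every cost bound exceeding $(\kappa+5)/4$ times the centralized optimum. We then construct a dynamic protocol, with the same relative measurements and again one Riccati inequality, for which this factor is $(3\sqrt\kappa-1)/2$. Both results are tight in the worst case over agents, graphs and initial states. Identical static gains cannot guarantee a factor below $(\kappa+1)^2/(4\kappa)$, and identical linear time-invariant protocols driven by these measurements cannot guarantee a factor below $2\sqrt\kappa/7$.

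**Index Terms.** Multi-agent systems, consensus, guaranteed cost, dynamic protocols, performance limitations.

## I. Introduction

This paper deals with the cost of reaching consensus when each agent measures only the sum of the differences between its own state and those of its neighbors. The agents are identical linear systems, and the cost is quadratic in the disagreements and the inputs. Minimizing this cost over distributed control laws is a non-convex problem. Jiao, Trentelman and Camlibel [1] therefore asked for a law that keeps the cost below a prescribed number $\gamma$. Their main theorem [1, Theorem 10] gives a sufficient condition in terms of one Riccati inequality. It does not say how far the certified cost is from the optimum, or whether the same measurements allow a much smaller cost. We address both questions.

Earlier designs were given in [2] for identical decoupled systems and in [3] for single integrators. The method of [1] has been extended to tracking [4] and to $\mathcal H_2$ control by observer-based protocols [5], in which neighbors also exchange their inputs. Cost bounds for more general structured gains were derived in [6] and [7]. The closest comparison with the optimum that we know is due to Zhang and Hu [8]. For a cost consisting of input energy only, and agents without imaginary eigenvalues, their static gain is within a factor $\kappa^2/(2\kappa-1)$ of the minimum. Here $\kappa$ is the ratio of the largest to the smallest nonzero Laplacian eigenvalue. In that special case the theorem of [1] implies the factor $(\kappa+1)^2/(4\kappa)$. Both factors are linear in $\kappa$, which on a line graph is quadratic in the number of agents.

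In other problems, memory is known to replace $\kappa$ by $\sqrt\kappa$. Examples are the convergence rates of the heavy ball method [9] and of discrete-time averaging [10]. Gu, Marinovici and Lewis [11] used a local filter to relax the consensusability condition for discrete-time agents. Limits on acceleration have been derived from Tannenbaum's gain margin theory [12] in [13], [14] and [15]. We borrow both the idea of a local filter and the conformal mapping argument. Those works concern stability and convergence rates, whereas we must bound a quadratic cost for arbitrary agents. For the coherence of large lattices with relative measurements, the dynamic laws studied in [16] do not improve the scaling at all.

Let $J^*(x_0)$ be the infimal cost of reaching consensus from $x_0$ by centralized control. Our contributions are as follows.

1. We weaken the sufficient condition of [1, Theorem 10]. For an explicit coupling gain, the new condition can be met whenever $\gamma>\frac{\kappa+5}{4}J^*(x_0)$.
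2. As our main result, we give a dynamic protocol that achieves a cost below $\gamma$ whenever $\gamma>\frac{3\sqrt\kappa-1}{2}J^*(x_0)$. It applies to all stabilizable agents, has the order of one agent, and exchanges no controller states or inputs.
3. We show that, in the worst case, the first factor is optimal up to an additive $3/4$ among identical static gains. The second is optimal up to a constant factor among identical linear time-invariant protocols of any order that use the same measurements.

Section II states the problem. Section III reduces the analysis of coupled copies of a linear system to matrix inequalities that do not involve the system data. Section IV contains the two designs and the lower bounds. An example follows in Section V, and Section VI lists what remains open.

## II. Notation and Problem Formulation

### A. Notation

Inequalities between symmetric matrices refer to the semi-definite order. We write $\otimes$ for the Kronecker product, $e_1$ for the first standard basis vector, $\mathbf 1_N$ for the all-ones vector, and $E=I_N-\frac1N\mathbf 1_N\mathbf 1_N^\top$.

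The network graph is undirected and connected, with $N\ge2$ nodes, neighbor sets $\mathcal N_i$ and Laplacian $L$. The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Corresponding orthonormal eigenvectors $\phi_1,\dots,\phi_N$ form the columns of $U$. The designs use only two numbers $a,b$ such that
$$0<a\le\lambda_2,\qquad \lambda_N\le b,\qquad \kappa:=b/a .$$
For a function $w$ on $[a,b]$ we put $w(L)=U\operatorname{diag}(0,w(\lambda_2),\dots,w(\lambda_N))U^\top$. For $\mu>0$, let $\Phi_\mu$ be this matrix for $w(\lambda)=\min\{1,\lambda/\mu\}$. Then
$$\Phi_\mu\le E,\qquad \Phi_\mu\le L/\mu. \tag{1}$$

### B. Problem Formulation

The agents are
$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m,\quad i=1,\dots,N, \tag{2}$$
where $(A,B)$ is assumed stabilizable throughout. Let $x$ and $u$ be the stacked state and input, and let $x(0)=x_0$. Given $Q\ge0$ and $R>0$, the cost is that of [1]:
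$$J=\int_0^\infty x^\top(L\otimes Q)x+u^\top(I_N\otimes R)u\ dt. \tag{3}$$
Agent $i$ measures $z_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$. By a *protocol* we mean a finite-dimensional controller, the same for each agent, of the form
$$\dot\xi_i=A_c\xi_i+B_cz_i,\qquad u_i=C_c\xi_i+D_cz_i,\qquad \xi_i(0)=0. \tag{4}$$
It is *static* if $u_i=Kz_i$, that is, $u=(L\otimes K)x$. This is the class used in [1].

**Definition 1.** A protocol *achieves consensus* if $x_i(t)-x_j(t)\to0$ for all $i,j$ and all $x_0$. The *centralized optimum* $J^*(x_0)$ is the infimum of (3) over all locally square integrable inputs for which $x_i(t)-x_j(t)\to0$ for all $i,j$.

No controller of any kind reaches consensus with $J<\gamma$ unless $\gamma>J^*(x_0)$. We ask how nearly this necessary condition is sufficient.

**Problem 1.** Find a factor $\rho$, depending only on $\kappa$ and as small as possible, and a design method that returns a protocol achieving consensus with $J<\gamma$ whenever $\gamma>\rho J^*(x_0)$.

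## III. Suboptimal Control for Coupled Copies of a Linear System

We first collect cost estimates for one system and for several coupled copies of it. We then construct the coupling on which the dynamic protocol is based.

### A. Suboptimality analysis

For $\lambda>0$, consider the system $\dot y=Ay+Bv$, $y(0)=y_0$, with cost
$$J_\lambda=\int_0^\infty\lambda y^\top Qy+v^\top Rv\ dt .$$
For $\delta>0$, let $\Pi_\delta(\lambda)$ be the positive definite solution of
$$A^\top\Pi+\Pi A-\Pi BR^{-1}B^\top\Pi+\lambda Q+\delta I_n=0. \tag{5}$$
The first part of the following lemma is classical [17].

**Lemma 2.**

1. As $\delta\downarrow0$, $\Pi_\delta(\lambda)$ decreases to a matrix $\Pi(\lambda)\ge0$, and $y_0^\top\Pi(\lambda)y_0$ is the infimum of $J_\lambda$ over all inputs with $y(t)\to0$. If (5) with $\delta=0$ has a stabilizing solution, that solution is $\Pi(\lambda)$.
2. For all $\lambda,\mu>0$ we have $\min\{1,\lambda/\mu\}\,\Pi(\mu)\le\Pi(\lambda)$.

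*Proof.* The number $y_0^\top\Pi_\delta(\lambda)y_0$ is the optimal cost for the state weight $\lambda Q+\delta I_n$, and it is attained by a stabilizing feedback. It is therefore monotone in $\delta$ and not smaller than the infimum in question. The limit $\Pi(\lambda)$ solves (5) with $\delta=0$.

For any symmetric solution $X$ of that equation and any input with $y(t)\to0$, completing the square gives
$$J_\lambda=y_0^\top Xy_0+\int_0^\infty(v+R^{-1}B^\top Xy)^\top R\,(v+R^{-1}B^\top Xy)\,dt .$$
So the infimum is at least $y_0^\top Xy_0$, with equality if $X$ is stabilizing. This proves 1). Statement 2) follows because $\min\{1,\lambda/\mu\}J_\mu\le J_\lambda$ for every input. ∎

Let $\theta,\nu>0$. We call $P\ge0$ *$(\theta,\nu)$-admissible* if
$$A^\top P+PA-\theta PBR^{-1}B^\top P+\nu Q\le0 \tag{6}$$
and $A-BF$ is Hurwitz, where $F:=\theta R^{-1}B^\top P$. If (6) is strict, the Hurwitz property is automatic by Lyapunov's theorem. Hence $\theta^{-1}\Pi_\delta(\theta\nu)$ is admissible for every $\delta>0$. If $(Q,A)$ is detectable, then (5) with $\delta=0$ has a stabilizing solution, so $\theta^{-1}\Pi(\theta\nu)$ is admissible too.

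Now couple $p$ copies of the system through a matrix $\Gamma\in\mathbb R^{p\times p}$ with first row $h$:
$$\dot X=\mathcal AX,\qquad \mathcal A=I_p\otimes A-\Gamma\otimes BF,\qquad X(0)=e_1\otimes y_0. \tag{7}$$
Only the first copy is charged. Its state is $y=(e_1^\top\otimes I_n)X$ and its input is $v=-(h\otimes F)X$. The other copies will be simulated by the controller.

**Lemma 3.** Let $P$ be $(\theta,\nu)$-admissible, and suppose that $G:=\frac12I_p-\Gamma$ is Hurwitz. Then $\mathcal A$ is Hurwitz. If, moreover, a symmetric $W\in\mathbb R^{p\times p}$ satisfies
$$G^\top W+WG+\theta h^\top h\le0,\qquad \nu W\ge\lambda e_1e_1^\top, \tag{8}$$
then $J_\lambda\le W_{11}\,y_0^\top Py_0$ along (7).

*Proof.* Put $S=PBF=\theta^{-1}F^\top RF\ge0$. Then (6) reads $A^\top P+PA\le S-\nu Q$.

Triangularizing $\Gamma$ over $\mathbb C$ shows that each eigenvalue $s$ of $\mathcal A$ is an eigenvalue of $A-gBF$ for some eigenvalue $g$ of $\Gamma$. By assumption $\operatorname{Re}g>\frac12$. Suppose that $(A-gBF)\omega=s\omega$ with $\omega\ne0$ and $\operatorname{Re}s\ge0$. Then
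$$0\le2(\operatorname{Re}s)\,\omega^*P\omega=\omega^*(A^\top P+PA)\omega-2(\operatorname{Re}g)\,\omega^*S\omega\le(1-2\operatorname{Re}g)\,\omega^*S\omega .$$
This forces $F\omega=0$. Thus $s$ is an eigenvalue of the Hurwitz matrix $A-BF$, a contradiction.

Since $W$, $S$ and $Q$ are positive semi-definite, (8) gives
$$\begin{aligned}
\mathcal A^\top(W\otimes P)+(W\otimes P)\mathcal A&=W\otimes(A^\top P+PA)-(\Gamma^\top W+W\Gamma)\otimes S\\
&\le-\nu W\otimes Q+(G^\top W+WG)\otimes S\\
&\le-\lambda e_1e_1^\top\otimes Q-h^\top h\otimes F^\top RF .
\end{aligned}$$
Hence $\frac{d}{dt}X^\top(W\otimes P)X\le-\lambda y^\top Qy-v^\top Rv$. Integration over $[0,\infty)$ yields the bound. ∎

For $p=1$ and a cost consisting of input energy, the estimate and the eigenvector argument appear in [8, Proposition 1 and Theorem 2].

### B. Design of the coupling

The conditions (8) do not contain $A$, $B$, $Q$ or $R$, so they can be solved once for all agents. In the next lemma, $\ell$ will stand for $\lambda_i/a$ and $\varepsilon$ for $1/\sqrt\kappa$.

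**Lemma 4.** Let $0<\varepsilon\le1$, $1\le\ell\le\varepsilon^{-2}$, $\theta=2\varepsilon/(3-\varepsilon)$, and
$$\Gamma=\begin{pmatrix}\varepsilon\ell&1-\varepsilon\\-2\ell&5/2\end{pmatrix}. \tag{9}$$
Then $G=\frac12I_2-\Gamma$ is Hurwitz, and there is a symmetric $W$ such that
$$G^\top W+WG+\theta h^\top h\le0,\qquad W\ge\theta\varepsilon\ell\,e_1e_1^\top,\qquad W_{11}\le\min\{1,\varepsilon\ell\}. \tag{10}$$

*Proof.* The characteristic polynomial of $G$ is $s^2+\alpha s+\beta$, with $\alpha=\varepsilon\ell+\frac32>0$ and $\beta=2\ell-1>0$. So $G$ is Hurwitz.

Besides $h=(\varepsilon\ell,\ 1-\varepsilon)$, introduce the row vector $\eta=(2\ell,\ -\frac12(1-\varepsilon))$. Direct multiplication gives
$$hG=\eta-\alpha h,\qquad \eta G=-\beta h,\qquad h+2\eta=(4+\varepsilon)\ell\,e_1^\top .$$
Let $V=h^\top h+\beta^{-1}\eta^\top\eta$. The first two identities give $G^\top V+VG=-2\alpha h^\top h$. By the Cauchy–Schwarz inequality, $(h+2\eta)^\top(h+2\eta)\le(1+4\beta)V$. The third identity then gives
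$$V\ge\frac{(4+\varepsilon)^2\ell^2}{8\ell-3}\,e_1e_1^\top .$$
Consequently, the first two inequalities in (10) hold for
$$W=\theta\max\{t_1,t_2\}\,V,\qquad t_1=\frac1{3+2\varepsilon\ell},\qquad t_2=\frac{\varepsilon(8\ell-3)}{(4+\varepsilon)^2\ell}.$$
We have $V_{11}=\ell r$, where $r=\varepsilon^2\ell+2+\frac2{2\ell-1}$. The last inequality in (10) is therefore equivalent to
$$t_j\,r\max\{1,\varepsilon\ell\}\le\frac{3-\varepsilon}2,\qquad j=1,2. \tag{11}$$
We verify (11) using $\ell\ge1$ and $\varepsilon^2\ell\le1$.

For $j=1$, note that $r\le\varepsilon^2\ell+4$ and $\ell r\le3\ell+2$. Hence
$$\begin{aligned}
(3-\varepsilon)(3+2\varepsilon\ell)-2r&\ge1-3\varepsilon+(6\varepsilon-4\varepsilon^2)\ell\ge(1-\varepsilon)(1+4\varepsilon)\ge0,\\
(3-\varepsilon)(3+2\varepsilon\ell)-2\varepsilon\ell r&\ge9-7\varepsilon-2\varepsilon^2\ell\ge7(1-\varepsilon)\ge0 .
\end{aligned}$$

For $j=2$, the bounds $r\le3+\frac2{2\ell-1}$ and $8\ell-3\le5(2\ell-1)$ give $(8\ell-3)r\le24\ell+1$. Hence
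$$(4+\varepsilon)^2\,t_2\,r\max\{1,\varepsilon\ell\}\le\max\{25\varepsilon,\ 24+\varepsilon^2\}=24+\varepsilon^2 .$$
Finally, $(3-\varepsilon)(4+\varepsilon)^2-2(24+\varepsilon^2)=\varepsilon(1-\varepsilon)(8+\varepsilon)\ge0$. This proves (11). ∎

## IV. Suboptimal Protocols for Linear Multi-Agent Systems

As in [1], we diagonalize the Laplacian. Put $\bar x=(U^\top\otimes I)x$, and define $\bar u$ and $\bar\xi$ likewise. The network (2), (4) splits into the modes
$$\dot{\bar x}_i=A\bar x_i+B\bar u_i,\qquad \dot{\bar\xi}_i=A_c\bar\xi_i+\lambda_iB_c\bar x_i,\qquad \bar u_i=C_c\bar\xi_i+\lambda_iD_c\bar x_i, \tag{12}$$
with $\bar x_i(0)=\bar x_{i0}$ and $\bar\xi_i(0)=0$. Since $\lambda_1=0$, both $\bar\xi_1$ and $\bar u_1$ vanish. Consensus means that $\bar x_i\to0$ for $i\ge2$, and $J$ is the sum of the costs $J_{\lambda_i}$ of these modes.

A centralized controller can choose the inputs $\bar u_i$ independently. By Lemma 2, for every $\mu>0$,
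$$J^*(x_0)=\sum_{i=2}^N\bar x_{i0}^\top\Pi(\lambda_i)\bar x_{i0}\ \ge\ x_0^\top\big(\Phi_\mu\otimes\Pi(\mu)\big)x_0. \tag{13}$$

### A. Static protocols

The main theorem of [1] concerns the gains in the next statement, with (6) strict. It concludes that $J<\gamma$ if $x_0^\top(E\otimes P)x_0<\gamma$. We replace $E$ by a smaller matrix, which makes a comparison with (13) possible.

**Theorem 5.** Let $\frac2{a+b}\le c<\frac2b$ and $\theta=cb(2-cb)$. Let $P$ be $(\theta,b)$-admissible and put $K=-cR^{-1}B^\top P$.

1. The protocol $u_i=Kz_i$ achieves consensus, and $J\le x_0^\top(w(L)\otimes P)x_0$, where
$$w(\lambda)=\max\Big\{\frac\lambda b,\ \frac{c^2\lambda^2}{2c\lambda-\theta}\Big\}\le1 .$$
2. The value $c=\frac1b\Big(1+\sqrt{\frac{\kappa+1}{\kappa+5}}\Big)$ is allowed and gives $\theta=\frac4{\kappa+5}$. With this value, if $\gamma>\frac{\kappa+5}4J^*(x_0)$, then $P=\theta^{-1}\Pi_\delta(\theta b)$ yields $J<\gamma$ for all sufficiently small $\delta>0$.
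3. If $(Q,A)$ is detectable, the same $c$ and $P=\theta^{-1}\Pi(\theta b)$ yield $J\le\frac{\kappa+5}4J^*(x_0)$ for all $x_0$.

*Proof.* For $\lambda\in[a,b]$ we have $|1-c\lambda|\le cb-1$. Therefore $2c\lambda-\theta\ge c^2\lambda^2>0$, and in particular $w(\lambda)\le1$. The mode with eigenvalue $\lambda$ is (7) with $p=1$ and $\Gamma=c\lambda/\theta>\frac12$. The scalar $W=w(\lambda)$ satisfies (8) with $\nu=b$. Lemma 3 proves 1).

For the special value of $c$, write $cb=1+\tau$, so that $\theta=1-\tau^2=4/(\kappa+5)$. Since $(\kappa+1)^2\le\kappa(\kappa+5)$, we have $\frac{\kappa-1}{\kappa+1}\le\tau<1$. This is the required range of $c$.

We claim that $w(\lambda)\le\lambda/(\theta b)$. For the first term in $w$ this is clear. For the second it is equivalent to $c\lambda(2-cb\theta)\ge\theta$. As $cb\theta<2$, it suffices to consider $\lambda=a$. Using $\kappa\theta=5\tau^2-1$, we find
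$$\kappa\big(ca(2-cb\theta)-\theta\big)=2-5\tau^2+2\tau^3+\tau^4=(1-\tau)^2(\tau^2+4\tau+2)\ge0 .$$
Thus $w(L)\le\Phi_{\theta b}$. Statements 2) and 3) now follow from 1), Lemma 2 and (13). ∎

### B. Dynamic protocols

The coefficient $\theta$ in Theorem 5 is at most $4\kappa/(\kappa+1)^2$, which is of order $1/\kappa$. Our main result raises it to order $1/\sqrt\kappa$, while the coefficient of $Q$ stays below $\frac32b$.

**Theorem 6.** Consider the stabilizable agents (2) with cost (3), on any connected undirected graph whose nonzero Laplacian eigenvalues lie in $[a,b]$. Put
$$\varepsilon=\frac1{\sqrt\kappa},\qquad \mu=\sqrt{ab},\qquad \rho=\frac{3\sqrt\kappa-1}2 .$$
Let $P$ be $(1/\rho,\rho\mu)$-admissible. In particular, $P$ may be any positive semi-definite solution of
$$A^\top P+PA-\frac{2}{3\sqrt\kappa-1}\,PBR^{-1}B^\top P+\frac{3b-\sqrt{ab}}2\,Q<0, \tag{14}$$
and such solutions exist. With $F=\rho^{-1}R^{-1}B^\top P$, define the protocol
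$$\dot\xi_i=\Big(A-\frac52BF\Big)\xi_i+\frac2aBFz_i,\qquad u_i=-(1-\varepsilon)F\xi_i-\frac\varepsilon aFz_i,\qquad \xi_i(0)=0. \tag{15}$$

1. The protocol achieves consensus, all $\xi_i(t)$ tend to zero, and
$$J\le x_0^\top(\Phi_\mu\otimes P)x_0\le x_0^\top(E\otimes P)x_0. \tag{16}$$
2. If $\gamma>\rho J^*(x_0)$, then for all sufficiently small $\delta>0$ the matrix $P=\rho\,\Pi_\delta(\mu)$ satisfies $x_0^\top(\Phi_\mu\otimes P)x_0<\gamma$. Hence $J<\gamma$.
3. If $(Q,A)$ is detectable, then $P=\rho\,\Pi(\mu)$ gives one protocol for which
$$J\le\frac{3\sqrt\kappa-1}2\,J^*(x_0)$$
holds for all $x_0$ and all such graphs.

*Proof.* Inequality (14) is the strict form of (6) for $\theta=1/\rho=2\varepsilon/(3-\varepsilon)$ and $\nu=\rho\mu$. It is solved by $\rho\,\Pi_\delta(\mu)$.

Fix $i\ge2$ and put $\ell=\lambda_i/a\in[1,\varepsilon^{-2}]$, so that $\varepsilon\ell=\lambda_i/\mu$. Under (15), the mode (12) becomes
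$$\begin{aligned}
\dot{\bar x}_i&=A\bar x_i-BF\big(\varepsilon\ell\,\bar x_i+(1-\varepsilon)\bar\xi_i\big),\\
\dot{\bar\xi}_i&=A\bar\xi_i-BF\big(-2\ell\,\bar x_i+\tfrac52\bar\xi_i\big).
\end{aligned}$$
This is (7) with $\Gamma$ given by (9), $y_0=\bar x_{i0}$ and $v=\bar u_i$. Since $\nu\theta\varepsilon\ell=\lambda_i$, the matrix $W$ of Lemma 4 satisfies (8) with $\lambda=\lambda_i$. By Lemma 3 the mode is asymptotically stable, and its cost is at most
$$\min\{1,\lambda_i/\mu\}\,\bar x_{i0}^\top P\bar x_{i0}.$$
Summing over $i$ and using (1) proves 1).

For $P=\rho\,\Pi_\delta(\mu)$, the middle term in (16) tends to $\rho\,x_0^\top(\Phi_\mu\otimes\Pi(\mu))x_0$ as $\delta\downarrow0$. By (13), this limit is at most $\rho J^*(x_0)$, which proves 2). Under detectability, $\rho\,\Pi(\mu)$ is itself admissible, which proves 3). ∎

**Remark 7.** The square root can be read off from $\Gamma$. In the static design, the scalar $\Gamma$ is proportional to $\lambda$ and exceeds $\frac12$ at $\lambda=a$, so it exceeds $\kappa/2$ at $\lambda=b$. In (9), the trace is $O(\sqrt\kappa)$ and the determinant is $O(\kappa)$, so both eigenvalues are $O(\sqrt\kappa)$. Note also that each local controller (15) is stable, by Lemma 3 with $p=1$ and $\Gamma=\frac52$.

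**Remark 8.** All the distributed designs in [1] use (6) in strict form with $\nu=b$ and $\theta\le4\kappa/(\kappa+1)^2$. Suppose that $\kappa\ge16$, so that $\theta\le\varepsilon$. If $P$ solves one of those inequalities, then $\frac{3-\varepsilon}2P$ solves (14). For such $\kappa$, the best bound from (16) therefore never exceeds $3/2$ times the bound of [1]. Theorem 10 below shows that it can be smaller than the actual cost of every static protocol by a factor of order $\sqrt\kappa$.

### C. Lower bounds

The lower bounds will hold even for protocols designed with full knowledge of the graph and of $x_0$. For this purpose we need unweighted graphs whose spectra nearly fill an interval. We use threshold graphs, whose Laplacian spectra were determined by Merris [18], and include the short argument that we need.

**Lemma 9.** For all integers $d\ge1$ and $N\ge d+3$, there is a connected graph on $N$ nodes with $\lambda_2=d$ and $\lambda_N=N$ whose Laplacian spectrum contains all but one of the integers in $[d,N]$.

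*Proof.* Suppose that $H_k$ is a graph on $k$ nodes with $k-1$ distinct nonzero Laplacian eigenvalues, all integers in $[1,k]$, one of which is $k$. The line graph on three nodes, with eigenvalues $0,1,3$, is such a graph for $k=3$.

Add $d$ isolated nodes to $H_k$, put $N=k+d$, and take the complement. Complementation replaces a Laplacian $L$ by $NE-L$. On $\mathbf 1_N^\perp$, the eigenvalues of the new graph are thus $N$, with multiplicity $d$, and $N-\lambda$ for the nonzero eigenvalues $\lambda$ of $H_k$. These are $k$ distinct integers in $[d,N]$, including both endpoints. They are positive, so the graph is connected.

The case $d=1$ produces $H_{k+1}$. Hence $H_k$ exists for every $k\ge3$, and the lemma follows. ∎

**Theorem 10.** Let $n=m=1$, $A=B=R=1$ and $Q=0$.

1. For every connected graph, with $\kappa=\lambda_N/\lambda_2$, there is an $x_0$ with $J^*(x_0)>0$ such that every static protocol achieving consensus has
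$$J\ge\frac{(\kappa+1)^2}{4\kappa}\,J^*(x_0).$$
2. For every rational $\kappa\ge5$, there are a connected graph with $\lambda_N/\lambda_2=\kappa$ and an $x_0$ with $J^*(x_0)>0$ such that every protocol (4) achieving consensus, of any order, has
$$J>\frac27\sqrt\kappa\,J^*(x_0).$$

*Proof.* Here $\Pi(\lambda)=2$ for all $\lambda$, so $J^*(x_0)=2x_0^\top Ex_0$.

1) The case $\kappa=1$ is trivial. Otherwise take $x_0=\phi_2+\sqrt\kappa\,\phi_N$, for which $J^*(x_0)=2(1+\kappa)$. A gain $K$ achieves consensus if and only if $t:=-K\lambda_2>1$. In that case
$$J=\varphi(t)+\kappa\,\varphi(\kappa t),\qquad \varphi(t)=\frac{t^2}{2(t-1)} .$$
Since $\varphi'(t)=\frac12\big(1-(t-1)^{-2}\big)$, the cost is convex in $t$, and its derivative vanishes at $t=1+1/\kappa$. At that point $\varphi(t)=\varphi(\kappa t)=(\kappa+1)^2/(2\kappa)$. This gives the claim.

2) Choose integers $d_k\to\infty$ such that $\kappa d_k$ is an integer. Let $\mathcal G_k$ be the graph of Lemma 9 with $d=d_k$ and $N=\kappa d_k$. Write $\mathbb C_+$ for the open right half-plane.

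Consider a protocol achieving consensus on $\mathcal G_k$, and let $-C(s)$ be its transfer function from $z_i$ to $u_i$. For a mode with eigenvalue $\lambda>0$ and initial state $1$, the Laplace transforms of the state and the input are
$$\frac1{s-1+\lambda C(s)}\qquad\text{and}\qquad -T_\lambda(s),\quad\text{where}\quad T_\lambda(s)=1-\frac{s-1}{s-1+\lambda C(s)} .$$
By consensus, the first function has no poles in $\mathbb C_+$. Hence $T_\lambda$ is holomorphic there and $T_\lambda(1)=1$. In particular $C\not\equiv0$. With $\zeta(s)=(1-s)/C(s)$ we have $T_\lambda=\lambda/(\lambda-\zeta)$. Thus $\zeta(1)=0$, and on $\mathbb C_+$ the function $\zeta$ omits every nonzero Laplacian eigenvalue.

The Möbius map $\psi(t)=(1-t)/(1-t/\kappa)$ takes $[1,\kappa)$ homeomorphically onto $(-\infty,0]$. Define
$$f=\psi(\zeta/\lambda_2)=\kappa-(\kappa-1)T_{\lambda_N}. \tag{17}$$
This function is holomorphic on $\mathbb C_+$ and satisfies $f(1)=1$. It omits the set
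$$Z_k=\{\psi(\lambda_i/\lambda_2):0<\lambda_i<\lambda_N\}.$$
The set $Z_k$ contains $0$. By Lemma 9, every $q\le0$ is the limit of a sequence of points $q_k\in Z_k$.

Put $\sigma=\sqrt{\kappa/5}\ge1$. We claim that, for some $k$, every protocol achieving consensus on $\mathcal G_k$ satisfies
$$T_{\lambda_N}(\sigma)>4/5. \tag{18}$$
Suppose not. Then (17) provides, for each $k$, a function $f_k$ with the above properties and
$$f_k(\sigma)\ge\frac{\kappa+4}5=\sigma^2+\frac45. \tag{19}$$

Take $q_k\in Z_k$ with $q_k\to-1$. For large $k$, the holomorphic functions $f_k/q_k$ omit $0$ and $1$, so they form a normal family by Montel's theorem [19]. Since $f_k(1)=1$, a subsequence of $(f_k)$ converges locally uniformly to a holomorphic function $f_\infty$ with $f_\infty(1)=1$.

Now let $q\le0$ be arbitrary, and take $q_k\in Z_k$ with $q_k\to q$. The functions $f_k-q_k$ have no zeros. By Hurwitz's theorem [19], $f_\infty-q$ either has no zeros or vanishes identically, and $f_\infty(1)=1$ excludes the latter. Therefore $f_\infty$ omits all of $(-\infty,0]$.

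We can now argue as in the gain margin problem [12]. The principal square root $g=\sqrt{f_\infty}$ maps $\mathbb C_+$ into itself and fixes $1$. The Schwarz lemma gives
$$\left|\frac{g(\sigma)-1}{g(\sigma)+1}\right|\le\frac{\sigma-1}{\sigma+1}.$$
It follows that $|g(\sigma)|\le\sigma$, so $|f_\infty(\sigma)|\le\sigma^2$. This contradicts (19) and proves the claim.

On a graph for which (18) holds, take $x_0=\phi_N$, so that $J^*(x_0)=2$. By the Cauchy–Schwarz inequality,
$$\frac{16}{25}<\Big(\int_0^\infty e^{-\sigma t}\,\bar u_N(t)\,dt\Big)^2\le\frac J{2\sigma}.$$
Hence $J/J^*(x_0)>\frac{16}{25\sqrt5}\sqrt\kappa>\frac27\sqrt\kappa$. ∎

To summarize, consider for each instance the infimum of $J/J^*(x_0)$ over all protocols achieving consensus. Let $\rho_{\rm dyn}(\kappa)$ be its supremum over all stabilizable agents, all weights, all connected graphs with $\lambda_N/\lambda_2\le\kappa$, and all $x_0$ with $J^*(x_0)>0$. Define $\rho_{\rm stat}(\kappa)$ in the same way using static protocols.

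**Corollary 11.** For every $\kappa\ge1$,
$$\frac{(\kappa+1)^2}{4\kappa}\le\rho_{\rm stat}(\kappa)\le\frac{\kappa+5}4,\qquad\quad \frac27\sqrt\kappa\le\rho_{\rm dyn}(\kappa)\le\frac{3\sqrt\kappa-1}2 .$$

*Proof.* The upper bounds follow from Theorems 5 and 6. Both suprema are at least $1$, which settles the static lower bound for $\kappa=1$ and the dynamic one for $\kappa\le5$. In the remaining cases, approximate $\kappa$ from below by rationals and apply Lemma 9 and Theorem 10. ∎

**Remark 12.** The two static bounds differ by less than $3/4$. For $\kappa\ge28$, the dynamic upper bound is below the static lower bound. The corollary remains true if only weights $Q>0$ are allowed. Indeed, replacing $Q=0$ by a small $Q>0$ in Theorem 10 cannot decrease $J$, while $\Pi(\lambda)=1+\sqrt{1+\lambda Q}$ tends to $2$ as $Q\downarrow0$.

## V. Illustrative Example

The lower bounds use an exponentially unstable agent, but the improvement over [1] also occurs without such instability. Consider $N=100$ double integrators on a line graph, with
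$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad Q=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad R=1 .$$
The pair $(Q,A)$ is detectable, and
$$\Pi(\lambda)=\begin{pmatrix}\sqrt2\,\lambda^{3/4}&\lambda^{1/2}\\\lambda^{1/2}&\sqrt2\,\lambda^{1/4}\end{pmatrix}.$$
We take $a=\lambda_2=2-2\cos(\pi/N)$ and $b=\lambda_N=4-a$, so that $\kappa\approx4052$.

The choice recommended in [1, Remark 11] is $c=\frac12$, which gives $\theta=\sin^2(\pi/N)$. As the regularization there tends to zero, it leads to
$$P_{\rm s}=\theta^{-1}\Pi(\theta b)\approx\begin{pmatrix}22.6&63.7\\63.7&359.2\end{pmatrix},\qquad K\approx-\begin{pmatrix}31.8&179.6\end{pmatrix}.$$
In Theorem 6 we have $\mu=2\sin(\pi/N)\approx0.0628$ and $\rho\approx95.0$. This gives
$$P=\rho\,\Pi(\mu)\approx\begin{pmatrix}16.9&23.8\\23.8&67.3\end{pmatrix},\qquad F\approx\begin{pmatrix}0.251&0.708\end{pmatrix}.$$
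Since $P<P_{\rm s}$, the new bound is smaller for every initial state outside the consensus subspace.

The actual costs can be compared as well. Take $x_0=\phi_N\otimes(0,\ 1)^\top$, for which $J^*(x_0)\approx2.00$. Under the gain $K$, the excited mode obeys $\ddot y+k_2\dot y+k_1y=0$, where $(k_1,k_2)=-bK\approx(127.3,\ 718.3)$. Its cost is
$$\frac{k_2}2+\frac{k_1}{2k_2}+\frac b{2k_1k_2}\approx359.2 .$$
By (16), the protocol (15) has cost at most $67.3$. As $N$ grows, the first of these numbers is of order $N^{3/2}$ and the second of order $N^{3/4}$.

## VI. Conclusion

For identical stabilizable agents on undirected graphs, we have determined the order of the worst-case loss of identical linear time-invariant protocols based on relative measurements, as compared with centralized control. The loss is $\kappa/4+O(1)$ for static gains and $\Theta(\sqrt\kappa)$ when local dynamics are allowed. Both orders are attained by designs that need one Riccati inequality and bounds on two Laplacian eigenvalues.

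The best constant in the dynamic case, which lies between $2/7$ and $3/2$, remains open. So does the exact minimization of the cost for a given instance. Our lower bounds do not cover protocols that are agent-dependent, time-varying or nonlinear, or that exchange controller states.
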